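Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Golden-Ratio Cutoff for the Error of Michelot's Simplex Projection Algorithm

**Abstract.** We determine the worst-case relative error of Michelot's algorithm for projection onto the canonical simplex of $\mathbb R^n$ when it is stopped after $k$ iterations. This error falls from nearly $1$ to nearly $0$ within a bounded number of iterations around $\log n/(2\log\varphi)$, where $\varphi$ is the golden ratio. For any fixed relative accuracy, the worst-case number of coordinate updates is asymptotic to $n\log n/(2\log\log n)$. On a simplex with $n$ vertices, no obtuse dihedral angle, and condition number $\kappa$, a relative error $\varepsilon$ is reached in $O(\sqrt\kappa\log(n/\varepsilon))$ iterations. Examples attain this order for $\varepsilon=1/2$.

**Key Words.** Quadratic programming, projection onto a simplex, active-set methods, worst-case error, cutoff.

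## 1. Introduction

Michelot's algorithm (Ref. 1) projects a point onto the canonical simplex by repeatedly discarding the negative coordinates and projecting onto the affine hull of the remaining face. It is a form of Newton's method (Ref. 2). Its running time is quadratic in the worst case (Refs. 2–3) and linear on average for independent uniform data (Ref. 4). These results concern exact termination. We ask instead how far the $k$th iterate can be from the projection.

In this note, we express the worst-case relative error as a maximum over finitely many explicit inputs. We bound it by

$$\sqrt n\,\min\{1/\varphi,\;1-n^{-1/k}\}^k,\qquad \varphi=(1+\sqrt5)/2,$$

and we prove a matching lower estimate for $k=O(\log n)$, $k\le n-2$. It follows that the error has a cutoff, in the sense used for Markov chains (Ref. 5), at about $0.7202\log_2 n$ iterations, with a window of bounded width.

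The closest earlier work is Radzik's analysis of Newton's method in fractional optimization (Ref. 6). Inequality (2) below is his. His arguments, adapted to our problem, give upper bounds of the correct order, such as $0.75\log_2n+O(1)$ iterations for a fixed accuracy. To our knowledge, the exact worst case, the sharp constants, and the cutoff are new.

We then consider all simplices on which the algorithm is exact, namely the nonobtuse ones. There, it coincides with Chandrasekaran's method (Ref. 7), whose classical iteration bound is linear in $n$, and Radzik's inequality is not available. We show that the dependence on $n$ remains logarithmic when the accuracy and the condition number are fixed. Related recent papers treat iteration counts for obstacle problems (Ref. 8) and the correctness of deleting one most negative coordinate at a time (Ref. 9).

## 2. Preliminaries

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. For $n\ge2$, put

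$$V=\Big\{x\in\mathbb R^n \Bigm| \sum_i x_i=1\Big\},\qquad K=\{x\in V\mid x\ge0\}.$$

The algorithm begins by projecting its input onto $V$, which does not change the solution (Ref. 1, Theorem 2.2). We do not count this step. Thus, let $c\in V\setminus K$, let $x^*$ be its projection onto $K$, and let $s$ be the number of positive coordinates of $x^*$.

Put $x^0=c$, $S_0=\{1,\dots,n\}$, and $n_0=n$. If $x^{j-1}\notin K$, iteration $j$ computes

$$B_j=\{i\mid x_i^{j-1}<0\},\qquad S_j=S_{j-1}\setminus B_j,\qquad n_j=|S_j|,$$

$$h_j=-\sum_{i\in B_j}x_i^{j-1},\qquad \delta_j=h_j/n_j,$$

and sets $x_i^j=x_i^{j-1}-\delta_j$ on $S_j$ and $x_i^j=0$ elsewhere. By Ref. 1, the process stops at $x^T=x^*$, with $T\le n-1$. We put $x^k=x^*$ for $k>T$, and we write

$$m_j=n_{j-1}-n_j,\qquad p_j=m_j/n_{j-1},\qquad q_j=1-p_j,\qquad E_j=\|x^j-x^{j-1}\|^2.$$

The iterates are successive projections onto a decreasing sequence of affine subspaces. Hence, the steps are mutually orthogonal, and

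$$\|x^k-c\|^2=\sum_{j\le k}E_j,\qquad \|x^k-x^*\|^2=\sum_{j>k}E_j.$$

The *relative error* of $x^k$ is $\|x^k-x^*\|/\|c-x^*\|$. For $k\ge1$, let $\rho_n(k)$ be its supremum over $c\in V\setminus K$. Then,

$$\rho_n(k)^2=\frac{R_n(k)}{1+R_n(k)},\qquad\text{where}\quad R_n(k)=\sup_c\frac{\|x^k-x^*\|^2}{\|x^k-c\|^2}.\tag{1}$$

Both quantities vanish for $k\ge n-1$.

**Lemma 2.1.** We have

$$h_j\le p_jh_{j-1},\qquad 2\le j\le T,\tag{2}$$

$$E_j\ge h_j^2/(n_jp_j),\qquad 1\le j\le T,\tag{3}$$

$$\|x^k-x^*\|^2\le h_k^2\,(1/s-1/n_k),\qquad 1\le k<T.\tag{4}$$

**Proof.** Since $x^{j-1}\ge0$ on $S_j$, every coordinate of $x^j$ is at least $-\delta_j$. For $j\ge2$, this gives $h_j\le m_j\delta_{j-1}=p_jh_{j-1}$. The Cauchy–Schwarz inequality on $B_j$ gives $E_j\ge h_j^2/m_j+h_j^2/n_j$, which is (3).

For (4), put $v=x^k-x^*$ and $\Delta=\delta_{k+1}+\dots+\delta_T$. The vector $v$ is supported on $S_k$ and has sum zero. It equals $\Delta$ on $S_T$. If $i\in B_l$ with $l>k$, then $v_i=x_i^k$, and $x_i^{l-1}<0$ implies $v_i<\Delta$. Thus, $-\delta_k\le v_i\le\Delta$ on $S_k$. As in the Bhatia–Davis inequality (Ref. 10),

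$$0\le\sum_{i\in S_k}(v_i+\delta_k)(\Delta-v_i)=n_k\delta_k\Delta-\|v\|^2.$$

Since $n_T\ge s$ and $v$ has sum zero, we also have $s\Delta\le(n_k-s)\delta_k$. These two inequalities give (4). ∎

## 3. Worst-Case Error on the Canonical Simplex

A *chain* is a sequence of integers $n=n_0>n_1>\dots>n_k>n_{k+1}=1$. Given a chain, define $m_j,p_j,q_j$ as above, and put

$$H_0=1,\qquad H_j=p_1\cdots p_j,\qquad a_j=H_j^2/(n_jp_j).$$

In particular, $a_{k+1}=H_k^2(1-1/n_k)\ge H_k^2/2$.

**Theorem 3.1.** Let $1\le k\le n-2$. Every chain is produced by an input for which $T=k+1$ and $E_j=a_j$ for $1\le j\le k+1$. Moreover,

$$R_n(k)=\max_{\text{chains}}\ \frac{a_{k+1}}{a_1+\dots+a_k}.$$

**Proof.** Given a chain, put $S_j=\{1,\dots,n_j\}$ and $\delta_j=H_j/n_j$ for $0\le j\le k+1$. Then, $m_j\delta_{j-1}=H_j=n_j\delta_j$. Start from $x^{k+1}=(1,0,\dots,0)$ and define backward

$$x_i^{j-1}=\begin{cases}x_i^j+\delta_j,&i\in S_j,\\ -\delta_{j-1},&i\in S_{j-1}\setminus S_j,\\ 0,&i\notin S_{j-1}.\end{cases}$$

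Each of these vectors has sum $1$. By descending induction, all coordinates of $x^j$ are at least $-\delta_j$, so $x^{j-1}$ is negative exactly on $S_{j-1}\setminus S_j$. The algorithm started at $c=x^0$ therefore generates these vectors, and

$$E_j=m_j\delta_{j-1}^2+n_j\delta_j^2=a_j.$$

Conversely, take an input with $T>k$. Then $n_k\ge2$, so $n_0,\dots,n_k,1$ is a chain. By (2), we have $h_j\ge h_kH_j/H_k$ for $1\le j\le k$. Now, (3) and (4) yield

$$\|x^k-c\|^2\ge(h_k/H_k)^2(a_1+\dots+a_k),\qquad \|x^k-x^*\|^2\le(h_k/H_k)^2a_{k+1}.\qquad∎$$

For example, $R_n(1)$ is the maximum of $(n-n_1)(n_1-1)/n$, so that $\rho_n(1)=(n-1)/(n+1)$ for odd $n$. To treat general $k$, define

$$\theta(N,k)=\min\{1/\varphi,\;1-N^{-1/k}\}.$$

**Theorem 3.2.** Put $N=n/s$. For every $k\ge1$,

$$\|x^k-x^*\|\le\sqrt N\;\theta(N,k)^k\,\|x^k-c\|.$$

In particular, $R_n(k)\le n\,\theta(n,k)^{2k}$.

**Proof.** We may suppose that $k<T$. Using (3) at the first iteration together with (2), and then (3) at iteration $k$, we obtain

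$$h_k^2\le nE_1\,q_1p_1\prod_{j=2}^kp_j^2,\tag{5}$$

$$h_k^2\le nE_k\,p_k\prod_{j=1}^kq_j.\tag{6}$$

We first show that

$$h_k^2\le n\varphi^{-2k}\|x^k-c\|^2.\tag{7}$$

For $k=1$, this follows from (5), since $p_1q_1\le1/4<\varphi^{-2}$. For $k\ge2$, put $w=1/\sqrt5$ and $g(q)=(1-q)^{2w}q^{1-w}$. The maximum of $g$ on $[0,1]$ is attained at $q=(1-w)/(1+w)=\varphi^{-2}$. At that point $(1-q)^2=q$, so $g\le\varphi^{-2}$.

Raise (5) to the power $w$ and (6) to the power $1-w$, and multiply. Discarding a factor $p_k^{1-w}\le1$, we get

$$h_k^2\le n\,\big(E_1^wE_k^{1-w}\big)\big(p_1^wq_1\big)\prod_{j=2}^kg(q_j).$$

Here, $p_1^wq_1\le g(q_1)^{1/2}\le1/\varphi$. Since $w<1-w<1/\varphi$, we also have

$$E_1^wE_k^{1-w}\le wE_1+(1-w)E_k\le\|x^k-c\|^2/\varphi.$$

This proves (7). By (4), the theorem holds with $1/\varphi$ in place of $\theta(N,k)$.

Next, put $\bar q=s/n_k$ and $\bar p=1-\bar q$. By (4) and (5),

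$$\|x^k-x^*\|^2\le NE_1\;p_1p_2^2\cdots p_k^2\,\bar p.$$

The last product has $2k$ factors. Their complements to $1$ have product

$$q_1q_2^2\cdots q_k^2\,\bar q\ge(q_1\cdots q_k\bar q)^2=N^{-2},$$

and hence arithmetic mean at least $N^{-1/k}$. The factors themselves therefore have arithmetic mean at most $1-N^{-1/k}$, and product at most $(1-N^{-1/k})^{2k}$. This proves the first assertion. The second follows because the bound increases with $N$. ∎

The proof suggests that bad inputs retain a fraction $\varphi^{-2}$ of the coordinates at each iteration. For that chain, however, $a_1,\dots,a_k$ are all comparable, and a factor $k$ is lost in Theorem 3.1. A slowly varying correction removes this loss.

**Theorem 3.3.** For every $A>0$, there is $\gamma_A>0$ such that

$$R_n(k)\ge\gamma_A\,n\,\theta(n,k)^{2k},\qquad\text{whenever } 1\le k\le\min\{A\log n,\;n-2\}.$$

**Proof.** All implied constants depend only on $A$. Since $R_n(k)>0$ by Theorem 3.1, we may disregard finitely many values of $n$. Put $\theta=\theta(n,k)$ and $q=1-\theta$. Then,

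$$\theta\ge\min\{1/\varphi,\,1-e^{-1/A}\},\qquad nq^k\ge1,\qquad \theta^2\le q,\qquad \theta\le2q.\tag{8}$$

For $0\le j\le k$, put

$$b_j=1+(\theta/2)\min\{j,k-j\},\qquad \nu_j=nq^jb_j.$$

We have $\nu_j/\nu_{j-1}\le q(1+\theta/2)\le1-\theta/2$. Define $n_0=n$, $n_{k+1}=1$, and

$$n_j=\lfloor\nu_j\rfloor+k+1-j,\qquad 1\le j\le k.$$

Since $\nu_j\ge q^{j-k}$, we have $n_k\ge2$ and, for $0\le j\le k$,

$$\nu_j\le n_j\le(1+\eta_j)\nu_j,\qquad\text{where}\quad \eta_j=(k+1-j)q^{k-j},\quad\sum_{j=0}^k\eta_j\le\theta^{-2}.\tag{9}$$

For $2\le j\le k$, we have $m_j\ge\nu_{j-1}-\nu_j\ge\theta\nu_{j-1}/2$. Also, $n_1\le(1-\theta/2)n+A\log n$, so $p_1\ge\theta/4$ for large $n$. By (8) and (9), we have therefore defined a chain whose fractions $p_j$ are bounded below by a positive constant.

Put $u_j=\log\big(n_j/(nq^j)\big)$ for $0\le j\le k$. By (9),

$$0\le\log b_j\le u_j\le\log b_j+\eta_j,\qquad u_0=0,\qquad u_k\le1.$$

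Moreover, $|\log b_j-\log b_{j-1}|\le1/(1+\min\{j-1,k-j\})$. Hence,

$$\sum_{j=1}^k(u_j-u_{j-1})^2=O(1).\tag{10}$$

Now, $\log p_j=F(u_j-u_{j-1})$, where $F(t)=\log(1-qe^t)$. We have $F(0)=\log\theta$ and $F'(0)=-q/\theta$. Between $0$ and $u_j-u_{j-1}$, we have $|F''|\le\min\{\theta,p_j\}^{-2}=O(1)$. Apply Taylor's formula and sum. The linear terms telescope, and (10) bounds the remainders, so that

$$\log H_j=j\log\theta-(q/\theta)u_j+O(1),\qquad 1\le j\le k.\tag{11}$$

Using (8) and $u_j\ge\log b_j\ge0$, we deduce that

$$a_j=O\Big(n^{-1}(\theta^2/q)^j\,e^{-(1+2q/\theta)u_j}\Big)=O\big(n^{-1}b_j^{-2}\big),\qquad 1\le j\le k.$$

Since $\sum_jb_j^{-2}=O(1)$, we obtain $a_1+\dots+a_k=O(1/n)$. On the other hand, (11) and $u_k\le1$ show that $a_{k+1}\ge H_k^2/2$ is at least a positive constant times $\theta^{2k}$. Theorem 3.1 gives the result. ∎

**Corollary 3.1.** Put $k_n=\log n/(2\log\varphi)$. There is an absolute constant $C$ such that

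$$\rho_n(k)^2\ge1-C\varphi^{-2(k_n-k)},\qquad\text{if } 1\le k\le k_n,$$

$$\rho_n(k)\le\varphi^{-(k-k_n)},\qquad\text{if } k\ge k_n.$$

**Proof.** We have $n=\varphi^{2k_n}$. If the integer $k$ satisfies $1\le k\le k_n$, then $\theta(n,k)=1/\varphi$ and $k\le\min\{2\log n,n-2\}$. By (1), $1-1/R_n(k)\le\rho_n(k)^2$, so Theorem 3.3 with $A=2$ gives the first bound. The second follows from $\rho_n(k)^2\le R_n(k)$ and Theorem 3.2. ∎

## 4. Cost of a Prescribed Accuracy

For accuracies down to a fixed power of $1/n$, the preceding results give the number of iterations up to an additive constant.

**Theorem 4.1.** Let $\beta>0$ and $n^{-\beta}\le\varepsilon\le1/2$. Let $t>0$ be the solution of

$$\sqrt n\,(1-n^{-1/t})^t=\varepsilon.$$

The least $k$ such that $\rho_n(k)\le\varepsilon$ lies between $t-C_\beta$ and $\lceil t\rceil$, where $C_\beta$ depends only on $\beta$.

**Proof.** The left-hand side decreases strictly to $0$ and equals $1$ at $k_n$. Hence, $t>k_n$ and $\Psi(t)=\varepsilon$, where $\Psi(y)=\sqrt n\,\theta(n,y)^y$. Theorem 3.2 gives the upper bound.

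Since $\varepsilon\le\sqrt n\,\varphi^{-t}$, we have $t\le A\log n$, with $A=(\beta+1/2)/\log\varphi$. By enlarging $C_\beta$, we may assume that $A\log n\le n-2$. As $\theta(n,\cdot)$ is nonincreasing and at most $1/\varphi$, Theorem 3.3 gives

$$R_n(k)\ge\gamma_A\Psi(k)^2\ge\gamma_A\varphi^{2(t-k)}\varepsilon^2,\qquad 1\le k\le t.$$

If $t-k$ exceeds a suitable constant, this is greater than $4\varepsilon^2/3\ge\varepsilon^2/(1-\varepsilon^2)$. Then, $\rho_n(k)>\varepsilon$ by (1). ∎

Iteration $j$ updates $n_{j-1}$ coordinates. Let $W(n,\varepsilon)$ be the largest total number of updates, over all inputs, needed to reach an iterate with relative error at most $\varepsilon$.

**Theorem 4.2.** Fix $\varepsilon_0\in(0,1)$, and put $\Lambda=\log(\sqrt n/\varepsilon)$. As $n\to\infty$, uniformly for $e^{-n}\le\varepsilon\le\varepsilon_0$,

$$W(n,\varepsilon)=(1+o(1))\,n\Lambda/\log\Lambda.$$

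In particular, $W(n,\varepsilon)\sim n\log n/(2\log\log n)$ for every fixed $\varepsilon\in(0,1)$.

**Proof.** Let $x^{k+1}$ be the first iterate with relative error at most $\varepsilon$. For the upper bound, we may assume that $k\ge1$. By (4) and (5),

$$\sum_{j=2}^k\log(1/p_j)<\Lambda.$$

Put $\eta=(\log\Lambda)^2/\Lambda$. At most $\Lambda/\log(1/\eta)$ of the iterations $2,\dots,k$ have $p_j<\eta$, and each costs at most $n$. Each of the others costs $n_{j-1}\le m_j/\eta$, so together they cost at most $n/\eta$. Iterations $1$ and $k+1$ cost at most $2n$. The sum of these bounds is $(1+o(1))n\Lambda/\log\Lambda$.

For the lower bound, fix $\xi\in(0,1/2)$ and put $k=\lfloor(1-\xi)\Lambda/\log\Lambda\rfloor$, so that $k=o(n)$. Take the input of Theorem 3.1 for the chain with $m_1=\dots=m_k=\lfloor\xi n/k\rfloor$. Then, $n_k\ge(1-\xi)n$. For large $n$, we have $p_j\ge\xi/(2k)\ge1/\Lambda$, whence $H_k\ge e^{-(1-\xi)\Lambda}$. Since $H_j\le p_j$,

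$$\sum_{j=1}^ka_j\le\sum_{j=1}^k\frac{p_j}{n_j}=\frac1{n_k}-\frac1n\le\frac1n.$$

Consequently, for large $n$,

$$\frac{a_{k+1}}{a_1+\dots+a_k}\ge\frac n2\,e^{-2(1-\xi)\Lambda}=\frac{\varepsilon^2e^{2\xi\Lambda}}2>\frac{\varepsilon^2}{1-\varepsilon^2}.$$

The relative error of $x^k$ thus exceeds $\varepsilon$, although at least $(1-\xi)kn$ updates have been made. Since $\xi$ is arbitrary, the theorem follows. ∎

## 5. Nonobtuse Simplices

Now, let $K$ be any simplex with $n$ vertices, spanning a Euclidean affine space $V$ with distance $\|x-y\|$. We identify a point with its vector of barycentric coordinates. For coordinate vectors, $u\cdot v$ and $|u|$ denote the standard inner product and norm.

The sets $B_j,S_j$ and the numbers $n_j,E_j,s,T$ are defined as before, and $x^j$ is the projection of $x^{j-1}$ onto $\{x\in V\mid x_i=0\text{ for }i\notin S_j\}$. Each $S_j$ is nonempty, since the coordinates have sum $1$. The steps are again mutually orthogonal.

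Let $g_i$ be the gradient of the $i$th coordinate, and let $G=(\langle g_i,g_l\rangle)$. This matrix is positive semidefinite, and its kernel consists of the constant vectors. Let $\lambda_-$ and $\lambda_+$ be its smallest and largest nonzero eigenvalues. We call $\kappa=\lambda_+/\lambda_-$ the *condition number* of $K$. It equals $1$ for the canonical simplex.

The simplex is *nonobtuse* if $G_{il}\le0$ for $i\ne l$, that is, if none of its dihedral angles is obtuse. The matrices $G$ of nonobtuse simplices are exactly the Laplacians of connected graphs with positive edge weights (Ref. 11).

We recall why this is the relevant class. The $j$th step has the form $\sum_id_i^jg_i$, where $d^j$ vanishes on $S_j$. In coordinates,

$$x^j=x^{j-1}+Gd^j,\qquad d^j\cdot Gd^j=E_j,\qquad d^l\cdot Gd^j=0\quad(l\ne j).$$

Outside $S_j$, the vector $Gd^j$ agrees with the negative part $r^j=\max\{-x^{j-1},0\}$. If $K$ is nonobtuse, every proper principal submatrix of $G$ is positive definite with nonpositive off-diagonal entries, and so has a nonnegative inverse. Hence, $d^j\ge0$. The multiplier $\sum_jd^j$ then shows that $x^T=x^*$, as in Ref. 7.

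Suppose instead that $G_{il}>0$ for some $i\ne l$. Take $y$ in the relative interior of the facet $x_l=0$, and let $c=y-\tau g_l$ with $\tau$ large. Then $x^*=y$, but $c_i<0<y_i$, so the algorithm discards a coordinate that the solution needs.

**Lemma 5.1.** Let $K$ be nonobtuse, and let $0\le a<b<t\le T$ be integers. Then,

$$\|x^t-x^b\|\le\frac{\sqrt{\kappa\,n_a/n_t}}{b-a}\,\|x^b-x^a\|.$$

**Proof.** Put

$$X=\|x^b-x^a\|^2,\qquad Y=\|x^t-x^b\|^2,\qquad u=d^{b+1}+\dots+d^t.$$

Then $u\ge0$, $u$ vanishes on $S_t$, and $u\cdot Gu=Y$. In particular, $u\cdot x^t=0$. For $a<j\le b$, orthogonality of the steps gives

$$Y=u\cdot(x^t-x^{j-1})=-u\cdot x^{j-1}\le u\cdot r^j.$$

These vectors $r^j$ have disjoint supports contained in $S_a$, and $|r^j|^2\le|Gd^j|^2\le\lambda_+E_j$. Summing over $j$, we get

$$(b-a)Y\le\sqrt{U\lambda_+X},\qquad\text{where}\quad U=\sum_{i\in S_a}u_i^2.\tag{12}$$

At most $n_a-n_t$ coordinates of $u$ in $S_a$ are nonzero. By the definition of $\lambda_-$ and the Cauchy–Schwarz inequality,

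$$\frac Y{\lambda_-}\ge\min_{\tau\in\mathbb R}\sum_{i\in S_a}(u_i-\tau)^2=U-\frac1{n_a}\Big(\sum_{i\in S_a}u_i\Big)^2\ge\frac{n_t}{n_a}\,U.$$

Substitution in (12) proves the lemma. ∎

**Theorem 5.1.** Let $K$ be nonobtuse, and put $L=\lceil e\sqrt\kappa\,\rceil$. For every integer $m\ge1$,

$$\|x^{mL}-x^*\|\le(n/s)\,e^{-m}\,\|c-x^*\|.$$

Thus, $L\lceil\log(n/\varepsilon)\rceil$ iterations give relative error at most $\varepsilon\in(0,1)$.

**Proof.** We may assume that $mL<T$. Put $t_i=iL$ for $0\le i\le m$, and $t_{m+1}=T$. Apply Lemma 5.1 to $(t_{i-1},t_i,t_{i+1})$ for $i=1,\dots,m$. The cardinalities telescope, and we obtain

$$\|x^*-x^{mL}\|\le\Big(\frac{\sqrt\kappa}L\Big)^m\Big(\frac{n_0\,n_L}{n_{mL}\,n_T}\Big)^{1/2}\|x^L-c\|.$$

It remains to note that $s\le n_j\le n$ and $\|x^L-c\|\le\|c-x^*\|$. ∎

The product $\sqrt\kappa\log n$ cannot be avoided. In the following example, the algorithm removes one layer of a graph at a time, a behavior familiar from obstacle problems (Ref. 8).

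**Theorem 5.2.** For all integers $\ell\ge1$ and $b\ge2$, there are a nonobtuse simplex with $n\le\ell\,2^{b+1}$ and $\kappa\le100\ell^2$, and an input whose relative error exceeds $1/2$ after $\ell(b-1)$ iterations. If $2^b\ge\ell$, this number of iterations is at least $(\sqrt\kappa/50)\log_2n$.

**Proof.** Put $D=\ell b$. Take layers $0,\dots,D$, where layer $i$ has $w_i=2^{\lfloor i/\ell\rfloor}$ vertices. Their total number is $n=\ell(2^b-1)+2^b\le\ell\,2^{b+1}$. Join each vertex of layer $i$ to each vertex of layer $i-1$ by an edge of weight $1/w_{i-1}$, and let $G$ be the Laplacian.

All weighted degrees lie in $[1,3]$, so $\lambda_+\le6$. A nonzero vector supported on one layer and having sum zero is an eigenvector, with eigenvalue at least $1$. The orthogonal complement of these vectors consists of the vectors $f$ with a constant value $f_i$ on each layer $i$. For such a vector,

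$$f\cdot Gf=\sum_{j=1}^Dw_j(f_j-f_{j-1})^2,$$

$$\sqrt{w_i}\,|f_i-f_D|\le\sum_{j>i}2^{-\lfloor(j-i)/\ell\rfloor/2}\sqrt{w_j}\,|f_j-f_{j-1}|.$$

Since $\sum_{t\ge1}2^{-\lfloor t/\ell\rfloor/2}<4\ell$, Young's convolution inequality gives

$$\sum_iw_i(f_i-f_D)^2\le16\ell^2\,f\cdot Gf.$$

If $f$ is orthogonal to the constants, the left-hand side is at least $|f|^2$. Hence, $\lambda_-\ge1/(16\ell^2)$ and $\kappa\le96\ell^2$.

Let $z^i$ equal $1/w_i$ on layer $i$ and $0$ elsewhere. For $i\ge1$, the matrix $G$ maps the vector equal to $1/w_i$ on layers $i,\dots,D$, and to $0$ elsewhere, to $z^i-z^{i-1}$. Starting from $c=2z^0-z^D$, the algorithm therefore generates

$$x^j=2z^0-z^{D-j},\qquad E_j=1/w_{D-j+1},\qquad 1\le j\le D=T.$$

It follows that

$$\|x^{D-\ell}-x^*\|^2=\sum_{i=1}^{\ell}\frac1{w_i}\ge\frac\ell2,\qquad \|c-x^*\|^2=\sum_{i=1}^D\frac1{w_i}<2\ell.$$

Finally, if $2^b\ge\ell$, then $\log_2n\le2b+1\le5(b-1)$, which gives the last assertion. ∎

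## 6. Concluding Remarks

The upper bounds are effective at practical sizes. For the canonical simplex with $n=10^6$, Theorem 3.2 guarantees, in exact arithmetic, a relative error below $10^{-3}$ after 20 iterations and below $10^{-18}$ after 40. Exact termination can require $n-1$ iterations.

Theorem 3.2 also covers the weighted simplex $\{x\ge0\mid\sum_i\alpha_ix_i=1\}$, with $\alpha_i>0$, mentioned at the end of Ref. 1. In the variables $x_i/\alpha_i$, the proofs of Lemma 2.1 and Theorem 3.2 apply with every sum and cardinality weighted by $\alpha_i^2$. The first inequality of the theorem then holds with

$$N=\sum_i\alpha_i^2\Big/\sum_{x_i^*>0}\alpha_i^2.$$

For nonobtuse simplices with $\kappa>1$, we have found the order of the delay but not its sharp constant. A formal calculation on self-similar graphs suggests a worst-case cutoff at $\log n/(2\log\psi)$, where $\psi>1$ solves $\psi-1/\psi=2/(1+\sqrt\kappa)$. This gives $\psi=\varphi$ for $\kappa=1$. We have not proved it for any $\kappa>1$.
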